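# On the Optimal Horizon-Independent Distribution of IS Simulation: A Wiener Test and a Stein Phenomenon

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider importance sampling (IS) for the probability that the average of $n$ outputs of a finite Markov chain lies in a convex set with nonempty interior and a dominating point. The outputs lie in $\mathbb Z^d$ and satisfy an aperiodicity condition. We compare the twisted Markov chain, up to a factor $1+o(1)$ in variance, with every simulation distribution that does not depend on the horizon $n$. If $d\le2$, or if a Wiener-type series of capacities diverges, the twisted chain is the unique optimum: any other distribution loses, in the upper limit, a factor of at least one plus a $\chi^2$ divergence. In all other cases the twisted chain can be beaten by an unbounded factor. At a corner of the set in dimension $d\ge3$, where its relative variance has order $n^{d/2}$, we determine all attainable growth bounds. For a rational corner we also find the optimal growth exponent among time-homogeneous chains that observe the centered running sum. It equals $1+(1-1/\sqrt2)(d-2)$ and is attained by a shrinkage rule of James–Stein type.**

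***Index Terms*—Capacity, importance sampling simulation, Kullback–Leibler (KL) divergence, Markov chain, recurrence, Stein phenomenon.**

## I. Introduction

Importance sampling (IS) estimates a small probability by drawing paths from a simulation distribution and weighting them by a likelihood ratio. The number of paths needed is proportional to the relative variance of the weighted sample, so one wants the simulation distribution for which this variance is least.

For a large deviation of the sample average of a Markov chain, Bucklew, Ney, and Sadowsky [2] showed that the twisted Markov chain (TMC) is the only homogeneous Markov chain with the best exponential rate of the variance; see also [3]. Nakagawa [1] expressed the loss of rate of any other chain by KL divergences. He closed by suggesting that the optimum in a wider class of simulation distributions should again be twisted.

We decide this question for the class of all probability laws on infinite paths. As in [1], one law is fixed and then the horizon $n$ tends to infinity. This is also the situation when the same runs are used for every $n$. The law may have unbounded memory, hidden variables, and any dependence on time. Many such laws share the best exponential rate, so the variances themselves must be compared.

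Earlier results beyond the exponential rate are of two kinds. For independent summands and smooth sets, Chan and Lai [4, Theorem 2] proved that mixtures of product laws from an exponential family have relative variance at least of order $\sqrt n$, even if the mixture depends on $n$. On the other hand, dynamic schemes [5], [6] use the running sum and the remaining time, and [6] obtains bounded relative variance for independent summands. Twisting has recently been improved in Gaussian small-noise problems as well, by proposals tuned to the noise level [7]. Optimal densities for finitely many expectations at once are characterized in [8]. These results leave open whether memory helps when the horizon is not given.

We assume that the outputs are aperiodic in $\mathbb Z^d$ and that the target set is convex, with nonempty interior and a dominating point. Our main result, Theorem 2, is a necessary and sufficient condition for the TMC to be optimal. The condition holds for the scalar problem of [1], for every such set in the plane, and for smooth boundaries in all dimensions. In these cases no amount of memory lowers the variance by a fixed percentage for all large $n$. The condition fails when three or more threshold constraints are active with positive multipliers.

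At a corner in dimension $d\ge3$, Theorems 3 and 4 give the following optimal exponents of $n$ in the relative variance.

| Class of simulation distributions | Exponent | $d=3$ |
|---|---|---|
| The TMC | $d/2$ | $1.5$ |
| Homogeneous chains observing the centered sum (rational corner) | $1+(1-1/\sqrt2)(d-2)$ | $1.29\ldots$ |
| All horizon-independent laws | $1$ | $1$ |

The dichotomy is analogous to the Stein phenomenon [9] and to Brown's link between admissibility and recurrence [10]. Several tools are borrowed. Averaging over horizons follows Blyth's method [11], and the series is of the type in [12], [13]. Section IV uses perturbed test functions [14], Lyapunov bounds for second moments [15], and a KL decomposition modeled on [1].

## II. IS Simulation with an Arbitrary Simulation Distribution

Let $P_0$ be an irreducible Markov chain $X_0,X_1,\ldots$ on a finite set $\Omega$, with a positive initial distribution $p_0$. A *path* means a path of positive $P_0$-probability. Let $f:\Omega\times\Omega\to\mathbb Z^d$, and let $B\subset\mathbb R^d$ be convex with nonempty interior. Put
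$$S_n=\sum_{i=1}^n f(X_{i-1},X_i),\qquad A_n=\{S_n/n\in B\},\qquad \alpha_n=P_0(A_n).$$
Let $\lambda_t$ be the Perron eigenvalue of the matrix $(P_0(x'|x)e^{t\cdot f(x,x')})$. We assume the following throughout.

**(A1)** The vectors (length, sum of $f$) of the closed paths generate the group $\mathbb Z^{1+d}$.

**(A2)** For some $t\ne0$, the point $c=\nabla\log\lambda_t$ lies in the closure $\bar B$, and $t\cdot(u-c)\ge0$ for all $u\in B$.

Thus $c$ is a dominating point. The problem of [1] is $d=1$, $B=(c,\infty)$.

Let $v$ be the positive right eigenvector for $\lambda_t$. The TMC $P_*$ has initial distribution proportional to $p_0v$ and transitions
$$P_*(x'|x)=P_0(x'|x)e^{t\cdot f(x,x')}\frac{v(x')}{\lambda_tv(x)}.$$
Its stationary distribution is denoted by $p$. From now on $P$ and $E$ refer to $P_*$, and $P_x$ is the TMC started at $x$. We write $\mathcal F_n=\sigma(X_0,\ldots,X_n)$ and $W_n=S_n-nc$. Positive constants $C$ may change from line to line, and $\asymp$ means equality up to such constants.

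The stationary mean of $f$ under $P_*$ is $c$. Hence there is $\psi:\Omega\to\mathbb R^d$ such that $W_n+\psi(X_n)$ is a martingale. Let $\Sigma$ be the stationary covariance matrix of its increments.

*Theorem 1 (Local Limit Theorem, see [16]):* Under (A1), $\Sigma$ is positive definite and, uniformly in $x,x'$ and $w\in\mathbb Z^d-nc$,
$$P_x(X_n=x',W_n=w)=\frac{p(x')}{\sqrt{(2\pi n)^d\det\Sigma}}\left(e^{-w^T\Sigma^{-1}w/2n}+o(1)\right).\tag{1}$$

If $W_n=w$, one half of the path has displacement at least $|w|/2$. Applying Azuma's inequality to that half and (1) to the other gives
$$P_x(W_n=w)\le Cn^{-d/2}e^{-|w|^2/Cn},\qquad n\ge1.\tag{2}$$

A *simulation distribution* is any probability law $Q$ on infinite sequences in $\Omega$. The IS estimate of $\alpha_n$ from $k$ independent runs has variance $\alpha_n^2(R_n(Q)-1)/k$, where
$$R_n(Q)=\frac1{\alpha_n^2}\sum_{\boldsymbol x\in A_n}\frac{P_0(\boldsymbol x)^2}{Q(\boldsymbol x)}$$
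and the sum is over paths $\boldsymbol x=(x_0,\ldots,x_n)$. If $Q$ omits one of these paths, the estimate is biased and $R_n(Q)=\infty$. Lemma 1 below shows that $\alpha_n>0$ for large $n$, and we consider only large $n$.

We call $Q$ *optimal* if it minimizes
$$\Phi(Q)=\limsup_{n\to\infty}\frac{R_n(Q)}{R_n(P_*)}.$$
We will see that $R_n(P_*)\to\infty$, so $\Phi(Q)$ is also the upper limit of the ratio of the variances.

## III. The Optimal Simulation Distribution

### A. The Variance Ratio and the Effective Target

Let $M_n=Q(X_0,\ldots,X_n)/P_*(X_0,\ldots,X_n)$. This is a nonnegative supermartingale under $P_*$. Its limit $M_\infty$ is the density of the absolutely continuous part of $Q$. The $\chi^2$ divergence of the two laws on infinite paths is
$$\chi^2(P_*\|Q)=E[1/M_\infty]-1\in[0,\infty],$$
and it vanishes only for $Q=P_*$.

Put $B_n=n(B-c)$ and $h_n(w)=e^{-2t\cdot w}\mathbf 1_{B_n}(w)$. On $\mathcal F_n$, the ratio $P_0/P_*$ is a constant multiple of $e^{-t\cdot W_n}/v(X_n)$. Therefore, with $0/0=0$,
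$$\frac{R_n(Q)}{R_n(P_*)}=E\left[\frac{Z_n}{M_n}\right],\qquad Z_n=\frac{h_n(W_n)v(X_n)^{-2}}{E[h_n(W_n)v(X_n)^{-2}]}.\tag{3}$$

Define the *effective target* and its difference body by
$$T_n=\{w\in\bar B_n:\ t\cdot w\le1,\ |w|\le\sqrt n\},\qquad D_n=T_n-T_n.$$
The set $T_n$ is a convex body containing $0$, and
$$T_m\subset T_n\subset(n/m)T_m,\qquad m\le n.\tag{4}$$
We write $|\cdot|$ also for volume, and $\mathbb B(s)$ for the ball of radius $s$ about $0$. The Rogers–Shephard inequality [17] gives $|D_n|\le\binom{2d}{d}|T_n|$. Set
$$\ell_n=\sum_{k=1}^nk^{-d/2}|D_n\cap\mathbb B(\sqrt k)|,\qquad a_n=\frac{|T_n|}{n^{d/2}\ell_n}.$$
Note that $\ell_n$ is positive and nondecreasing.

For $d\ge3$, the Newtonian capacity $\operatorname{Cap}(T)$ is the largest mass of a measure on $T$ whose potential for the kernel $|w|^{2-d}$ is everywhere at most one.

### B. Lemmas on the Effective Target

We use two counting facts, valid for every translate of $\mathbb Z^d$.

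- If a convex body $K$ contains a ball of fixed radius and $j\ge1$, then $jK$ contains at most $Cj^d|K|$ lattice points. Indeed, $jK+[0,1]^d$ fits in a translate of $(j+C)K$.
- The set $K+[0,1]^d$ contains at least $|K|$ lattice points, since the cubes $w-[0,1]^d$ attached to these points cover $K$.

Fix a translate $\mathcal C$ of $[0,1]^d$ such that $2\mathcal C$ lies in the interior of $B_n$ for all large $n$.

*Lemma 1:* The following hold.

i) $R_n(P_*)\asymp n^{d/2}/|T_n|$ and $Z_n\asymp n^{d/2}|T_n|^{-1}h_n(W_n)$.

ii) $E[Z_n;\,W_n\notin jT_n]\le\varepsilon_j$, where $\varepsilon_j$ does not depend on $n$ and tends to $0$ as $j\to\infty$.

iii) $E[Z_ng]\to E[g]$ for every $m$ and every bounded $\mathcal F_m$-measurable $g$.

*Proof:* By convexity, $\frac12T_n+\mathcal C\subset B_n$. This set contains at least $2^{-d}|T_n|$ lattice points, and they satisfy $t\cdot w\le C$ and $|w|\le C\sqrt n$. By (1),
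$$E[h_n(W_n)^{1/2}]\ge E[h_n(W_n)]\ge n^{-d/2}|T_n|/C.$$
A point of $B_n\setminus iT_n$, $i\ge1$, has $t\cdot w>i$ or $|w|>i\sqrt n$. By (2), the shell $(i+1)T_n\setminus iT_n$ contributes at most $Ci^de^{-i/C}n^{-d/2}|T_n|$ to either expectation. The set $T_n$ contributes at most $Cn^{-d/2}|T_n|$. Since
$$R_n(P_*)\asymp E[h_n(W_n)]\big/E[h_n(W_n)^{1/2}]^2,$$
this proves i) and ii).

By (1) and the Markov property at time $m$, we have $E[g\mid X_n=x,W_n=w]\to E[g]$ uniformly for $|w|\le j\sqrt n$. Together with ii), this proves iii). □

Since $T_n$ lies in a slab of fixed width, $|T_n|\le Cn^{(d-1)/2}$. Thus $R_n(P_*)\ge\sqrt n/C$.

*Lemma 2:* There are constants $C_j$ and $j_0$ such that, for all $x\in\Omega$, $w\in\mathbb R^d$, and $j,n\ge1$,
$$\sum_{k=0}^nP_x(W_k\in w+jT_n)\le C_j\ell_n,\tag{5}$$
$$\sum_{k=0}^nP_x(W_k\in j_0D_n)\ge\ell_n/C.\tag{6}$$

*Proof:* For $k\ge1$ let $K=D_n\cap\mathbb B(\sqrt k)$, which contains a fixed ball. The difference of any two points of $(w+jT_n)\cap\mathbb B(i\sqrt k)$ lies in $2ijK$. Hence this set has at most $C(ij)^d|K|$ lattice points. Summing (2) over spherical shells gives
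$$P_x(W_k\in w+jT_n)\le C_jk^{-d/2}|K|,$$
and (5) follows.

For a fixed large $j_0$, the set $K+[0,1]^d$ lies in $j_0D_n\cap\mathbb B(C\sqrt k)$. By (1), $P_x(W_k\in j_0D_n)\ge k^{-d/2}|K|/C$ for $k$ above a fixed $k_0$. The terms of $\ell_n$ with $k\le k_0$ have a bounded sum, and the term $k=0$ in (6) equals one. This proves (6). □

*Lemma 3:* The weights $a_n$ satisfy the following.

i) If $d\ge3$, then $a_n\asymp n^{-d/2}\operatorname{Cap}(T_n)$.

ii) If $d\le2$, then $a_n\ge1/(Cn\log n)$.

iii) If $\bar B$ contains a ball with $c$ on its boundary, then $a_n\ge1/(Cn)$.

*Proof:* i) Let $V(s)=|D_n\cap\mathbb B(\sqrt s)|$ and
$$J=\int_{D_n}|w|^{2-d}dw=\frac{d-2}2\int_0^\infty s^{-d/2}V(s)\,ds.$$
The function $V$ is nondecreasing and is constant for $s\ge4n$. Also $V(4s)\le2^dV(s)$, $V(s)\le Cs^{d/2}$, and $V(1)\ge1/C$. Hence $J\asymp\ell_n$.

Lebesgue measure on $T_n$ has potential at most $J$ on $T_n$, and hence everywhere by the maximum principle. So $\operatorname{Cap}(T_n)\ge|T_n|/J$. Lebesgue measure on $2D_n\supset T_n+D_n$ has potential at least $J$ on $T_n$. Integrating this potential against the measure that attains the capacity gives $J\operatorname{Cap}(T_n)\le|2D_n|\le C|T_n|$.

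ii) Use $\ell_n\le C|T_n|\sum_{k\le n}k^{-d/2}$.

iii) The ball is tangent to the hyperplane in (A2), so $|T_n|\ge n^{(d-1)/2}/C$. Since $D_n$ lies in a fixed slab, $|D_n\cap\mathbb B(\sqrt k)|\le Ck^{(d-1)/2}$, and so $\ell_n\le C\sqrt n$. □

### C. The Wiener Test

*Theorem 2:* Assume (A1) and (A2).

i) For every simulation distribution $Q$ and every $\gamma<1+\chi^2(P_*\|Q)$, the set $\mathcal E=\{n:R_n(Q)\le\gamma R_n(P_*)\}$ satisfies $\sum_{n\in\mathcal E}a_n<\infty$.

ii) Suppose that $d\le2$, or that $d\ge3$ and
$$\sum_nn^{-d/2}\operatorname{Cap}(T_n)=\infty.\tag{7}$$
Then every $Q$ satisfies
$$\Phi(Q)\ge1+\chi^2(P_*\|Q).\tag{8}$$
In particular, the TMC is the unique optimal simulation distribution.

iii) If $d\ge3$ and the series in (7) converges, there is a $Q$ with $\Phi(Q)=0$.

*Proof:* i) Fix $j$ and put $Z_n'=Z_n\mathbf 1\{W_n\in jT_n\}$. For $m\le n\le2m$, Lemma 1 and (4) give
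$$a_nZ_n'\le C\ell_m^{-1}\mathbf 1\{W_n\in2jT_m\}.$$
So (5) yields
$$E\Big[\sum_{n=m}^{2m}a_nZ_n'\,\Big|\,\mathcal F_m\Big]\le C_j.\tag{9}$$
For $n>2m$, (2) gives $P(W_n\in jT_n\mid\mathcal F_m)\le C_jn^{-d/2}|T_n|$, and hence
$$E[Z_n'\mid\mathcal F_m]\le C_j.\tag{10}$$

Suppose that $\sum_{\mathcal E}a_n=\infty$. For each large $k$, choose a finite set $\mathcal E_k\subset\mathcal E\cap[k,\infty)$ with $s_k=\sum_{\mathcal E_k}a_n\ge1$. Put $\bar Z_k=s_k^{-1}\sum_{\mathcal E_k}a_nZ_n'$. By (9), (10), and $E[Z_m']\le1$,
$$E[\bar Z_k^2]\le\frac2{s_k^2}\sum_{m\in\mathcal E_k}a_m(C_j+C_js_k)\le4C_j.\tag{11}$$

Fix $L>0$. Let $g_n=\min(1/M_n,L)$ and $\Delta_m=\sup_{n\ge m}|g_n-g_m|$. Since $M_n$ converges almost surely, $\Delta_m\to0$ in mean square. For $n\in\mathcal E_k$ and $m\le k$, (3) and Lemma 1 ii) give
$$\gamma\ge E[Z_n'g_n]\ge E[Z_ng_m]-L\varepsilon_j-E[Z_n'\Delta_m].$$
Average this with the weights $a_n/s_k$ and let $k\to\infty$. By Lemma 1 iii), (11), and the Cauchy–Schwarz inequality,
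$$\gamma\ge E[g_m]-L\varepsilon_j-2\big(C_jE[\Delta_m^2]\big)^{1/2}.$$
Now let $m$, $j$, and $L$ tend to infinity in this order. We obtain $\gamma\ge E[1/M_\infty]$, a contradiction.

ii) By Lemma 3, $\sum a_n=\infty$. So the complement of $\mathcal E$ is infinite for every $\gamma<1+\chi^2(P_*\|Q)$.

iii) By Lemma 3, $\sum a_n<\infty$. Let $q_N$ be the probability that $W_n\in jT_n$ for some $n\in[N,2N]$. Count the visits of $W$ to $(2j+j_0)D_N$ during $[N,3N]$. By (2), their mean number is at most $C_jN^{1-d/2}|T_N|$. By (4), (6), and the strong Markov property at the first such $n$, it is at least $q_N\ell_N/C$. Thus $q_N\le C_jNa_N$.

By (4), $a_n\ge2^{-d}a_N$ for $N/2\le n\le N$. Hence $q_N$ is summable over the powers of two. We can therefore choose $n_j$ so that
$$H_j=\bigcup_{n\ge n_j}\{W_n\in jT_n\}$$
has probability at most $4^{-j}$.

Let $Q$ have density proportional to $1+\sum_{j\ge1}2^j\mathbf 1_{H_j}$ with respect to $P_*$. The normalizing constant is at most $2$. Hence $M_n\ge1/2$ always, and $M_n\ge2^{j-1}$ on $\{W_n\in jT_n\}$ when $n\ge n_j$. By (3), $\Phi(Q)\le2^{1-j}+2\varepsilon_j$ for every $j$. □

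The bound (8) is sharp. By Lemma 1 iii), it is an equality whenever $Q$ has a positive density with respect to $P_*$ that depends on finitely many coordinates.

*Corollary 1:* Suppose that $\bar B$ contains a ball with $c$ on its boundary, as is always the case for $d=1$. For every $Q$ and every $\gamma<1+\chi^2(P_*\|Q)$, we have $R_n(Q)>\gamma R_n(P_*)$ outside a set of horizons with $\sum1/n<\infty$. In particular, the exceptional set has density zero.

*Proof:* Combine Theorem 2 i) and Lemma 3 iii). □

*Corollary 2:* Let $B=\{u:u_i\ge c_i,\ 1\le i\le m\}$, and let (A2) hold with $t_1,\ldots,t_m>0$. Then the TMC is optimal if and only if $m\le2$.

*Proof:* The set $T_n$ lies between two constant multiples of $[0,1]^m\times[-\sqrt n,\sqrt n]^{d-m}$. Hence $a_n\asymp n^{-m/2}/\sum_{k\le n}k^{-m/2}$, which is summable exactly when $m\ge3$. □

A differentiable boundary does not suffice for optimality. Let $d\ge3$, $1<\beta<2$, and $B-c=\{u:u_1\ge|(u_2,\ldots,u_d)|^\beta\}$. Then $T_n\subset\mathbb B(Cn^{1-1/\beta})$, and the series (7) converges.

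## IV. The Optimal Markov Chain at a Corner

In this section $d\ge3$, and $B$ has a *corner* at $c$. This means that $|u-c|\le C\,t\cdot(u-c)$ for $u\in B$. An example is Corollary 2 with $m=d$. Then $|T_n|\asymp1$, so Lemma 1 and (3) give
$$R_n(P_*)\asymp n^{d/2},\qquad R_n(Q)\asymp n^dE[h_n(W_n)/M_n].\tag{12}$$
Moreover, $\mathbf 1_{\mathcal C}(w)/C\le h_n(w)\le e^{-|w|/C}$.

### A. Attainable Growth of the Variance

*Theorem 3:* Let $d\ge3$, let $B$ have a corner at $c$, and let $\varphi_n>0$. There is a simulation distribution with $R_n(Q)=O(\varphi_n)$ if and only if $\sum1/\varphi_n<\infty$.

*Proof:* If the series converges, mix the laws $P_0(\cdot|A_n)$ with weights proportional to $1/\varphi_n$. Then $R_n(Q)$ is at most the reciprocal of the $n$th weight.

Conversely, let $L_n$ be the number of $k\le n$ with $W_k\in\mathcal C$. By (1), $P(W_n\in\mathcal C)\ge n^{-d/2}/C$. By (2),
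$$E[L_n;\,W_n\in\mathcal C]\le C\sum_{k=0}^n(k+1)^{-d/2}(n-k+1)^{-d/2}\le Cn^{-d/2}.$$
So for a fixed large $L$, the event $H_n=\{W_n\in\mathcal C,\ L_n\le L\}$ has $P(H_n)\ge n^{-d/2}/C$. By (12) and the Cauchy–Schwarz inequality,
$$R_n(Q)\ge\frac{n^dP(H_n)^2}{C\,Q(H_n)}\ge\frac1{C\,Q(H_n)}.$$
Each sequence lies in at most $L$ of the events $H_n$. Hence $\sum1/R_n(Q)<\infty$. □

### B. Feedback Chains and the James–Stein Chain

The mixture above draws a horizon at random and keeps a clock. We now ask what a time-homogeneous rule can achieve. A *feedback chain* is a simulation distribution with any initial distribution and transitions $Q(x'|X_n,W_n)$ that do not otherwise depend on $n$.

Use the coordinates $Y_n=\Sigma^{-1/2}(W_n+\psi(X_n))$. A transition $x\to x'$ changes $Y_n$ by
$$\xi(x,x')=\Sigma^{-1/2}\big(f(x,x')-c+\psi(x')-\psi(x)\big).$$
Under $P_*(\cdot|x)$, this vector has mean zero and a covariance matrix $\Gamma(x)$, with $\sum_xp(x)\Gamma(x)=I$. For a small vector field $b$ on $\mathbb R^d$, define
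$$P_b(x'|x,y)=P_*(x'|x)\big(1+b(y)\cdot\xi(x,x')\big).$$
We regard such transition rules as kernels on the states $z=(x,y)$.

For a large constant $r$, put
$$\nu=\frac{d-2}2,\qquad\mu=\sqrt2\,\nu,\qquad\rho=\sqrt{r^2+|y|^2},\qquad\sigma=\frac{|y|^2}{\rho^2}.$$
The *James–Stein chain* $Q^{\rm JS}$ has the initial distribution of $P_*$ and the transitions $P_b$ with
$$b(y)=-\frac{d-2}2\,\frac y{r^2+|y|^2}.\tag{13}$$

### C. Lemmas on Slowly Varying Chains

For a smooth function $F$ on $\mathbb R^d$, let $\|F\|(y)$ be the supremum of $\sum_{i=0}^3\rho^i|\nabla^iF|$ over the ball of radius $\max|\xi|$ about $y$. For matrices, write $\Gamma:H=\sum_{i,j}\Gamma_{ij}H_{ij}$.

*Lemma 4:* Suppose that $|\nabla^ib|\le C_0\rho^{-1-i}$ for $0\le i\le2$, and that $r$ is large. The following hold with constants that depend on $C_0$ but not on $r$ or $F$.

i) Let $(K,\mathcal L)$ be one of the pairs
$$\big(P_b,\ \tfrac12\Delta+b\cdot\nabla\big),\qquad\big(P_*^2/P_b,\ \tfrac12\Delta-b\cdot\nabla+|b|^2\big),$$
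where the square and the quotient are entrywise. There is $\tilde F(x,y)=F(y)+O(\rho^{-2}\|F\|)$, linear in $F$, such that
$$K\tilde F-\tilde F=\mathcal LF+O(\rho^{-3}\|F\|).$$
For the first pair, the term $i=0$ may be omitted from $\|F\|$.

ii) There is $\hat F(x,y)=p(x)F(y)+O(\rho^{-1}\|F\|)$ such that
$$\hat FP_b-\hat F=p(x)\big(\tfrac12\Delta F-\operatorname{div}(bF)\big)+O(\rho^{-3}\|F\|).$$

*Proof:* i) Since $\xi$ has conditional mean zero, Taylor's formula gives $KF-F=\Gamma(x):H+O(\rho^{-3}\|F\|)$. In the two cases,
$$H=\tfrac12\nabla^2F+b\otimes\nabla F,\qquad H=\tfrac12\nabla^2F-b\otimes\nabla F+F\,b\otimes b.$$
Let the matrix function $\Theta(x)$ solve $P_*\Theta-\Theta=I-\Gamma$, and put $\tilde F=F+\Theta:H$. Then $K(\Theta:H)=(P_*\Theta):H+O(\rho^{-3}\|F\|)$. The leading terms add up to $\operatorname{tr}H=\mathcal LF$. For the first pair, only derivatives of $F$ occur.

ii) Seek $\hat F=pF+F_1+F_2$ with $F_i=O(\rho^{-i}\|F\|)$, and expand
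$$(\hat FP_b)(x',y)=\sum_x\hat F(x,y-\xi)P_*(x'|x)\big(1+b(y-\xi)\cdot\xi\big).$$
The first-order part of $\hat FP_b-\hat F$ is
$$F_1P_*-F_1+\sum_xp(x)P_*(x'|x)\,\xi\cdot(bF-\nabla F).$$
The last term sums to zero over $x'$. So this part vanishes for some $F_1=\eta(x)\cdot(bF-\nabla F)$.

The second-order part is $F_2P_*-F_2+J$, where
$$J(x')=\sum_xP_*(x'|x)\Big\{p(x)\,\xi\xi^T:\big(\tfrac12\nabla^2F-\nabla(bF)\big)+\xi\cdot(bF_1-\nabla F_1)(x,y)\Big\}.$$
We have $\sum_{x'}J(x')=\frac12\Delta F-\operatorname{div}(bF)$. Choose $F_2$, linear in $J$, with $F_2P_*-F_2=p\sum_{x'}J(x')-J$. All remaining terms are $O(\rho^{-3}\|F\|)$. □

*Lemma 5:* For every sufficiently large fixed $r$, we have $R_n(Q^{\rm JS})\le n^{d-1-\mu+o(1)}$.

*Proof:* Let $(K,\mathcal L)$ be the second pair of Lemma 4, with $b$ as in (13). The expectation in (12) equals $E[(K^nh_n)(X_0,Y_0)]$. We bound it by a space–time supersolution.

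Direct differentiation gives, for $0\le m<\mu$,
$$-\mathcal L\rho^{m-2\nu}=\tfrac12\big[(1-\sigma)d(2\nu-m)+\sigma(\mu^2-m^2)\big]\rho^{m-2\nu-2}\ge e(m)\rho^{m-2\nu-2}.$$
Here $e(m)=\frac12\min\{d(2\nu-m),\mu^2-m^2\}$ is positive and decreasing. Fix $m\in[\frac12,\mu)$, and put $\zeta=(r/\rho)^{1/2}$ and $\phi=\rho^{m-2\nu}(1+\zeta)$. With $e_0=e(\mu-\frac12)$, we get
$$-\mathcal L\phi\ge\tfrac12\big(e(m)+e_0\zeta\big)\rho^{-2}\phi.\tag{14}$$

For $0<\delta<1$, define
$$U(s,y)=\int_0^\infty u^{\delta-1}(s+u)^{-1-m}e^{-|y|^2/2(s+u)}du.$$
Let $U_1$ be the same integral with exponent $-2-m$ in place of $-1-m$. Then
$$\nabla U=-yU_1,\qquad\partial_sU-\tfrac12\Delta U=(\nu-m)U_1.$$
Both functions are positive, smooth, and parabolically homogeneous on $\{s\ge0\}\setminus\{(0,0)\}$. Hence, with constants depending on $m$ and $\delta$,
$$U\asymp(s+|y|^2)^{\delta-1-m},\qquad U_1\asymp\frac U{s+|y|^2},\qquad|\partial_s^k\nabla^iU|\le\frac{C_{k,i}\,U}{(s+|y|^2)^{k+i/2}}.\tag{15}$$

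Let $F_s=\phi\,U(s,\cdot)$. Below, $o(1)$ refers to $s\to\infty$ with $r,m,\delta$ fixed, and is uniform in $y$. Since $1-\sigma=\zeta^4$, we have $y\cdot\nabla\log\phi+\nu\sigma=m-\nu+O(\zeta)$. Therefore
$$\partial_sF_s-\mathcal LF_s=-U\mathcal L\phi+O(\zeta\phi U_1)=-U\mathcal L\phi+o(1)\rho^{-2}F_s.\tag{16}$$
By (15), $\|F_s\|\le(C+o(1)\rho)F_s$, where $C$ does not depend on $r,m,\delta$. By (15) and the linearity in Lemma 4,
$$\tilde F_{s+1}-\tilde F_s=\partial_sF_s+o(1)\rho^{-2}F_s.$$
Combining these estimates with (14), (16), and Lemma 4 gives
$$\tilde F_{s+1}-K\tilde F_s\ge\Big(\tfrac12e(m)+\tfrac12e_0\zeta-\frac C\rho-o(1)\Big)\rho^{-2}F_s.$$

Since $\zeta\ge r/\rho$, the second term dominates the third once $r\ge2C/e_0$. This choice does not depend on $m$ or $\delta$. So for large $r$ there is $s_0$ such that $K\tilde F_s\le\tilde F_{s+1}$ and $F_s/2\le\tilde F_s\le2F_s$ for all $s\ge s_0$.

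The functions $h_n$ decay exponentially, uniformly in $n$, so they are bounded by a fixed multiple of $\tilde F_{s_0}$. Hence $K^nh_n=O(\tilde F_{s_0+n})=O(n^{\delta-1-m})$ at the initial states. Apply (12), and let $m\uparrow\mu$ and $\delta\downarrow0$. □

The lower bound rests on one observation. A path that ends near the corner first travels outward and then returns, and a feedback chain must use the same transitions on both legs. We construct random paths whose two legs occupy each state almost equally.

Assume that $c$ is rational. Then $\Lambda=\mathbb Z^d+\mathbb Zc$ is a lattice. By (1), the TMC is irreducible on $\mathcal Z=\Omega\times\Lambda$, whose points we continue to write as $z=(x,y)$. For $N$ much larger than $r$, put $\rho_N=\sqrt{N^2+|y|^2}$ and
$$g=\rho^{2-d}\Big(\frac N{\rho_N}\Big)^{2d},\qquad b_\pm=\tfrac12\nabla\log g\pm\frac{\mu y}{\rho^2}=(-\nu\pm\mu)\frac y{\rho^2}-\frac{d\,y}{\rho_N^2},$$
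$$\omega_+=2\mu d\,\sigma\rho_N^{-2},\qquad\omega_-=\mu d\,(1-\sigma)\rho^{-2}.$$
The fields $b_\pm$ satisfy the hypothesis of Lemma 4, and $\|g\|\le Cg$, uniformly in $r$ and $N$. Differentiation gives
$$\tfrac12\Delta g-\operatorname{div}(b_\pm g)=\mp(\omega_--\omega_+)g.\tag{17}$$
Let $G^0(z)=p(x)g(y)/A$, where $A$ is chosen so that $\beta=\omega_-G^0$ is a probability on $\mathcal Z$.

The *auxiliary chain* starts in phase $+$ at a state $z_0$ with law $\beta$.

- In phase $+$, it switches to phase $-$ without moving with probability $\omega_+$. Otherwise it moves by $P_{b_+}$.
- In phase $-$, it stops with probability $\omega_-$. Otherwise it moves by $P_{b_-}$.

Let $\Pi$ be its substochastic kernel on $\mathcal Z\times\{+,-\}$, and let $\mathsf E$ be its expectation. Let $\tau$ be the number of moves, and let $G_\pm(z)$ be the mean number of visits to $(z,\pm)$.

*Lemma 6:* For large $r$ and $N\ge N_0(r)$, we have $\mathsf E[\tau]<\infty$ and
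$$\sum_zG^0\rho^{-2}=\big(\mu^{-1}+O(r^{-1})\big)\log N,\tag{18}$$
$$\sum_z|G_\pm-G^0|\,\rho^{-2}=O(r^{-1}\log N).\tag{19}$$
The implied constants do not depend on $r$ or $N$.

*Proof:* Let $s_d$ be the area of the unit sphere multiplied by the density of the lattice $\Sigma^{-1/2}\Lambda$. Compare sums with integrals and use $\operatorname{div}(y\rho^{-d})=d\,r^2\rho^{-d-2}$. As $N\to\infty$, we get $A\to\mu s_d(1+O(r^{-1}))$ and $\sum_zp\,g\rho^{-2}\sim s_d\log N$. This proves (18).

Next we bound the occupation of the auxiliary chain. With $\mathcal L_\pm=\frac12\Delta+b_\pm\cdot\nabla$,
$$\mathcal L_\pm\log\rho=\big[\tfrac d2(1-\sigma)\pm\mu\sigma\big]\rho^{-2}-d\,\sigma\rho_N^{-2},\qquad\mathcal L_\pm\log\rho_N=O(\rho_N^{-2}).$$
Put $V_+=2\log\rho_N-\log\rho+2L$ and $V_-=\log\rho+L$, where $L$ is a large constant. Then $V_+-V_-\ge L$ and $V_-\ge L$. Correct each function by Lemma 4 i) for its own phase. We obtain $\tilde V\ge0$ with
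$$(\Pi\tilde V-\tilde V)_\pm\le\mathcal L_\pm V_\pm-L\omega_\pm+O(\rho^{-3})\le-\tfrac12\rho^{-2}.$$
For the last inequality, note that $\min(d/2,\mu)>0.7$. In phase $-$, the term $L\omega_-$ absorbs the positive term. In phase $+$, the term $L\omega_+$ absorbs $O(\rho_N^{-2})$ when $\sigma\ge\frac12$. When $\sigma<\frac12$, we have $\rho_N^{-2}\le2(r/N)^2\rho^{-2}$, which is negligible. Consequently,
$$\sum_{k\ge0}\Pi^k\rho^{-2}\le2\tilde V\le C\log\rho_N.\tag{20}$$

As $|y|\to\infty$, $\mathcal L_\pm\rho^2$ tends to $2\pm2\mu-2d<-2$. So the corrected version of $\rho^2$ has $\Pi$-drift at most $-1$ outside a finite set. After adding a multiple of $\tilde V$, depending on $r$ and $N$, the drift is at most $-1$ everywhere. Hence the mean lifetime from $z$ is at most a constant times $\rho^2$. Since $\sum\beta\rho^2<\infty$, we get $\mathsf E[\tau]<\infty$.

Finally, let $\hat G_\pm$ be the function that Lemma 4 ii) assigns to $g/A$ and $b_\pm$. By (17),
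$$\hat G-\hat G\Pi=\beta+\epsilon,\qquad|\epsilon|\le C\rho^{-3}g\le C\rho^{-d-1},$$
where $\beta$ is placed in phase $+$. Since $\hat G$ is summable and the chain stops almost surely, $\hat G\Pi^k\to0$. Thus $\hat G-G=\epsilon\sum_k\Pi^k$. By (20),
$$\sum|\hat G-G|\,\rho^{-2}\le C\sum_z\rho^{-d-1}\log\rho_N\le Cr^{-1}\log N.$$
Also $\sum|\hat G_\pm-G^0|\rho^{-2}\le C\sum\rho^{-d-1}\le C/r$. This proves (19). □

### D. The Optimal Exponent

*Theorem 4:* Let $d\ge3$, and let $B$ have a corner at a rational point $c$. Every feedback chain $Q$ satisfies
$$\limsup_{n\to\infty}\frac{\log R_n(Q)}{\log n}\ge1+\Big(1-\frac1{\sqrt2}\Big)(d-2).\tag{21}$$
Equality holds for $Q^{\rm JS}$ with any sufficiently large fixed $r$.

*Proof:* The right side equals $d-1-\mu$. By Lemma 5, it remains to prove (21).

Suppose that (21) fails, and let $K=P_*^2/Q$ on $\mathcal Z$. Fix an initial state $o$ and a state $o'$ whose $W$-coordinate lies in $\mathcal C$. By (12), $R_n(Q)\ge n^dK^n(o,o')/C$. So there are $\kappa>\mu$ and $n_1\ge1$ with
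$$\Xi=\sum_{n\ge n_1}n^\kappa K^n(o,o')<\infty.$$
By irreducibility, all entries of $K$ are then finite.

For each $z$, fix a path from $o$ to $z$ and a path from $z$ to $o'$, with lengths between $n_1$ and $C\rho(z)$. This is possible by irreducibility and translation invariance. Since $K\ge P_*^2$ entrywise, each of these paths has $K$-weight at least $e^{-C\rho(z)}$. Attaching them to a trajectory $z_0,\ldots,z_\tau$ of the auxiliary chain gives a path from $o$ to $o'$.

The probability of a trajectory is the product of its move probabilities $P_{b_\pm}$ and a second factor. That factor consists of $\beta(z_0)$ and the probabilities of the switching and stopping decisions. Over all trajectories that give the same full path, the second factors sum to at most one. Indeed, $z_0$ determines where the trajectory begins in that path, and the decisions along the path have total probability at most one. Therefore
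$$\Xi\ge\mathsf E\Big[(1+\tau)^\kappa e^{-C\rho(z_0)-C\rho(z_\tau)}\prod_{\rm moves}\frac{P_*^2}{Q\,P_{b_\pm}}\Big].\tag{22}$$
We apply Jensen's inequality and estimate the mean logarithm of each factor.

First, $\omega_+\le C/N^2$, so the probability that $\tau<k$ is at most $Ck/N^2$. Hence
$$\mathsf E[\log(1+\tau)]\ge2\log N-C.\tag{23}$$
Second, $z_0$ and $z_\tau$ have laws $\omega_-G^0$ and $\omega_-G_-$, and $\omega_-\rho^2=\mu d\,r^2\rho^{-2}$. By Lemma 6, $\rho(z_0)$ and $\rho(z_\tau)$ have second moments at most $Cr^2\log N$. Hence
$$\mathsf E[\rho(z_0)+\rho(z_\tau)]\le Cr\sqrt{\log N}.\tag{24}$$

For the product, let $m_\pm=(1-\omega_\pm)G_\pm$ be the mean numbers of moves from $z$ in the two phases. Put $\bar m=m_++m_-$ and $\bar b=(m_+b_++m_-b_-)/\bar m$. The logarithms of the factors are bounded below and $\mathsf E[\tau]<\infty$, so we may group them by state. The mean logarithm of the product is
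$$\sum_z\Big\{\bar mD(P_{\bar b}\|Q)-\bar mD(P_{\bar b}\|P_*)-\sum_\pm m_\pm D(P_{b_\pm}\|P_*)\Big\},\tag{25}$$
where $D$ is the KL divergence between the transition laws at $z$. Only the first term involves $Q$. It is nonnegative, and we discard it.

For $b=b_\pm$ and $b=\bar b$, we have $D(P_b\|P_*)=\frac12b^T\Gamma(x)b+O(\rho^{-3})$. The resulting expression at $z$ is Lipschitz in $(m_+,m_-)$ with constant $O(\rho^{-2})$. By Lemma 6, dropping the remainders and replacing both $m_\pm$ by $G^0$ changes the total by $O(r^{-1}\log N)$.

After this replacement, $\bar b=\frac12\nabla\log g$ and $b_\pm=\bar b\pm\mu y/\rho^2$. The subtracted terms in (25) become
$$\sum_zG^0\big(2\bar b^T\Gamma\bar b+\mu^2\rho^{-4}y^T\Gamma y\big)=(2\nu^2+\mu^2)\sum_zG^0\rho^{-2}+O(1).$$
Here we compared sums with integrals and used $\sum_xp(x)\Gamma(x)=I$. The terms containing $1-\sigma$ or $\rho_N^{-2}$ contribute $O(1)$. Since $2\nu^2=\mu^2$, (18) shows that (25) is at least $-(2\mu+C/r)\log N$.

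Combining this with (22)–(24), we obtain
$$\log\Xi\ge(2\kappa-2\mu-C/r)\log N-Cr\sqrt{\log N}-C.$$
Choose $r$ so that the coefficient of $\log N$ is positive, and let $N\to\infty$. This contradicts $\Xi<\infty$. □

Rationality is used only for the lower bound. If $c$ has an irrational coordinate, then $W_n$ determines $n$, so a feedback chain has access to a clock.

## V. Conclusion

For aperiodic lattice outputs of a finite Markov chain and a convex target with a dominating point, we determined when the TMC is optimal among all horizon-independent simulation distributions. It is the unique optimum when $d\le2$ or the series (7) diverges. In these cases, a scheme that improves on it by a fixed factor for all large $n$ must be given the horizon. In all other cases, memory alone gives an unbounded improvement. At a rational corner in dimension three or more, the explicit correction (13) attains the optimal exponent among feedback chains.

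The comparison concerns variance per path. We make no claim about the cost of sampling the laws constructed in Theorems 2 iii) and 3, and Theorem 4 leaves factors of size $n^{o(1)}$ undetermined.

## References

[1] K. Nakagawa, "On the optimal Markov chain of IS simulation," *IEEE Trans. Inform. Theory*, vol. 47, no. 1, 2001.

[2] J. A. Bucklew, P. Ney, and J. S. Sadowsky, "Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains," *J. Appl. Probab.*, vol. 27, pp. 44–59, 1990.

[3] J. S. Sadowsky, "On the optimality and stability of exponential twisting in Monte Carlo estimation," *IEEE Trans. Inform. Theory*, vol. 39, pp. 119–128, 1993.

[4] H. P. Chan and T. L. Lai, "Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities," *Ann. Appl. Probab.*, vol. 17, pp. 440–473, 2007.

[5] P. Dupuis and H. Wang, "Dynamic importance sampling for uniformly recurrent Markov chains," *Ann. Appl. Probab.*, vol. 15, pp. 1–38, 2005.

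[6] J. H. Blanchet, K. Leder, and P. W. Glynn, "Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune," in *Monte Carlo and Quasi-Monte Carlo Methods 2008*. Berlin: Springer, 2009.

[7] M. Li, H. Reimann, T. Schorlepp, and G. Stadler, "Beyond exponential tilting: Sharp asymptotics and improved importance sampling for rare events," arXiv:2610.27434, 2026.

[8] J. Beh and J. Morio, "Optimal importance sampling densities for estimating several expectations at once," arXiv:2611.20831, 2026.

[9] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961, pp. 361–379.

[10] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[11] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, pp. 22–42, 1951.

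[12] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 353–367.

[13] K. Itô and H. P. McKean, Jr., "Potentials and the random walk," *Illinois J. Math.*, vol. 4, pp. 119–132, 1960.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. Cambridge, MA: MIT Press, 1984.

[15] J. Blanchet and P. Glynn, "Efficient rare-event simulation for the maximum of heavy-tailed random walks," *Ann. Appl. Probab.*, vol. 18, pp. 1351–1378, 2008.

[16] A. Krámli and D. Szász, "Random walks with internal degrees of freedom. I. Local limit theorems," *Z. Wahrsch. Verw. Gebiete*, vol. 63, pp. 85–95, 1983.

[17] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, pp. 220–233, 1957.
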